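# What survives when a saturated random network is balanced locally

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sibeyn's maxflow algorithm saturates a random network and then restores flow conservation by reductions only. We ask what happens if its simplest step is just repeated: in every round, every vertex deletes its surplus of in-edges or out-edges, chosen at random. We answer this for the random directed multigraph with $n$ vertices and $dn$ unit edges, where $d\to\infty$ and $d=n^{o(1)}$.

Deleting $O(n\sqrt d)$ edges would suffice, yet the rule has a phase transition at $d\sim2\log n$. For $d\le2\log n$, with high probability fewer than $e^{d/2}$ edges survive in the whole graph. One limit law gives the number $M$ of survivors at all these densities: $Me^{\theta M/2}/V$ is asymptotically standard exponential, for explicit $\theta\sim1/n$ and $V=e^{d/2-\Theta(\sqrt d)}$. If a source and a terminal of equal degree at most $2d$ are attached, the threshold for finding a maxflow is $d=2\log n+\sqrt{(8/\pi)\log n}+O(\log^{1/4}n)$.

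## 1 Introduction

The maxflow algorithm of Sibeyn [14] begins by saturating every edge of a random network. This violates flow conservation only slightly, and the algorithm repairs it by reductions alone. One of the repair procedures, InterBal, needs no information beyond the vertex that performs it. Sibeyn calls it a few times, judges it too coarse to remove the last imbalance, and continues with procedures that search for paths.

We ask what happens if one keeps calling InterBal. How much flow is left, and is it a maxflow? We have not found this question in the literature. For random multigraphs with unit capacities it has an exact answer.

The main theorem is proved top-down in section 2. Section 3 adds a source and a terminal, counts the rounds, and treats the rule without deficits. Background facts are in the appendix.

Logarithms are natural, "whp" means with probability $1-o(1)$, and $O_P(1)$ is a quantity bounded in probability. We write $x_+=\max(x,0)$ and $(x)_j=x(x-1)\cdots(x-j+1)$.

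### 1.1 The balancing problem

Our graph has $n$ vertices and $m=dn$ edges of capacity 1. Every edge chooses its tail and its head independently and uniformly. This is the class $\mathcal{MH}(n,m,1)$ of [14], except that loops are allowed. **Throughout we assume $d\to\infty$ and $d=n^{o(1)}$.**

With unit capacities an integer preflow is a subgraph. The imbalance of a vertex is $b_v=\mathit{indeg}_v-\mathit{outdeg}_v$. One round of InterBal, with the random selection suggested in [14], is as follows.

1. Every vertex with $b_v>0$ marks $b_v$ random in-edges. Every vertex with $b_v<0$ marks $|b_v|$ random out-edges.
2. All marked edges are deleted.

We repeat this until all $b_v$ are 0. Let $T$ be the number of rounds and $M$ the number of surviving edges. There is no source or terminal until section 3.1.

### 1.2 Approach and results

Three observations guide the analysis.

- A unit of excess moves backward along the edge it deletes, and a unit of deficit moves forward. Opposite units annihilate when they meet.
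- With $K$ units of each kind, a round costs about $2K$ edges and removes about $K^2/n$ pairs. Removing all pairs therefore costs about $\sum_K2n/K\approx2n\log n$ edges.
- A sparser graph cannot pay this price. It is eroded until so little is left that the units are forced to meet.

Let $\varphi(x)=E(P-P')_+$, where $P,P'$ are independent Poisson variables of mean $x$, and let $\varphi^r$ be its $r$-th iterate. Put
$$\Lambda(d)=\lim_{r\to\infty}\big(\varphi(d)+\dots+\varphi^r(d)-\log r\big),\qquad V=d\,e^{d/2-\Lambda(d)},\qquad\theta=\frac1n\Big(1-\frac1{\pi d}\Big).$$
By lemma 1 the limit exists, and $\Lambda(d)=\sqrt{d/\pi}+O(d^{1/4})$.

**Theorem 1** *$Me^{\theta M/2}/V$ converges in distribution to an exponential variable of mean 1.*

**Corollary 1** *If $d\le2\log n$, then $M/V$ has the same limit. If $d\ge(2+\eta)\log n$ for a fixed $\eta>0$, then $M/n=d-2\log n-2\Lambda(d)+O_P(1)$.*

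For example, if $d=\log\log n$ then whp fewer than $\sqrt{\log n}$ edges survive. The table compares InterBal with two other ways of balancing.

| rule | density | surviving edges |
|---|---|---|
| optimal deletion (lemma 2) | all $d$ | $n(d-O(\sqrt d))$ on average |
| InterBal | $d\le2\log n$ | $e^{d/2-\Theta(\sqrt d)}$ whp |
| InterBal | $d\ge(2+\eta)\log n$ | $n(d-2\log n-\Theta(\sqrt d))$ whp |
| only excess moves (theorem 4) | $d=c\log n$, $c>1$ | $(1+o(1))\,n(\sqrt d-\sqrt{\log n})^2$ whp |

Earlier fast algorithms for random flow problems, such as those of Karp, Motwani and Nisan [10] and Hochbaum [8], use more than a vertex's own imbalance. Rikos and Hadjicostis [13] give distributed rules that find balanced integer weights within prescribed intervals. Korándi, Krivelevich and Sudakov [11] make an undirected random graph Eulerian by few, globally chosen, deletions. Treating a deletion process as a Markov chain on degrees is a standard method; Pittel and Poole [12] use it for the cores of random digraphs.

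The closest work is on annihilating walks in a fixed graph [4, 5, 7]. Haslegrave and Keevash [7] move one particle at a time on $K_{2n}$. Under a mild condition on the start, they show that extinction takes $(2+o(1))n\log n$ moves on average. The harmonic sum above is the mechanism behind that result. Our particles destroy the graph they walk on, which causes the transition, and theorem 1 follows them through it with a limit law. To get this precision we show that the erosion taken alone has exact martingales (lemma 3), so only the meetings have to be estimated.

### 1.3 Graphs and properties

Cut every edge into a tail and a head. Given the degrees, tails are paired with heads uniformly at random. A round exposes only the partners of marked ends, so the remaining ends are again paired uniformly. Hence the degree sequences form a Markov chain. Its law does not depend on which ends a vertex marks, provided the choice ignores the pairing. Since $M$ and $T$ are functions of this chain, we may use the following bookkeeping.

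Group the ends at $v$ into $h_v=\min(\mathit{indeg}_v,\mathit{outdeg}_v)$ *slots*, each with one head and one tail. The other $|b_v|$ ends are *free*, and these are the ones that get marked. Let $G$ be the current number of edges, $H=\sum_vh_v$ and $K=G-H$. There are $K$ free heads and $K$ free tails. A round has two steps.

1. Delete every edge with a free end. The number $J$ of edges with two free ends is hypergeometric with mean $K^2/G$. Given $J$, the slots that lose their head form a uniform set $A$ of size $L=K-J$. Those that lose their tail form an independent uniform set $B$ of the same size. The slots in $A\cup B$ are *broken*. With $I=|A\cap B|$, they leave $k=L-I$ free heads and $k$ free tails.
2. At every vertex, join free heads and free tails into new slots as far as possible. Let $C$ be the number of new slots.

Primes denote values after the round. If $v$ has $X_v$ slots in $A$ and $Y_v$ slots in $B$, then
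$$G'=G-2K+J,\qquad K'=k-C=\sum_v(X_v-Y_v)_+,\qquad h_v'=h_v-\max(X_v,Y_v).\tag1$$
In particular $K\le G-G'\le2K$. Put $Q_j=\sum_v(h_v)_j$ and $t_j=Q_j/(H)_j$, with $0/0=0$. So $t_j$ is the probability that $j$ distinct random slots lie at one vertex.

**Lemma 1** *The function $\varphi$ is increasing and concave, with $|\varphi'|\le1$, $|\varphi''|\le2$ and $\varphi(x)\le\sqrt{x/2}$. On $(0,1]$ we have $x-\varphi(x)=\Theta(x^2)$, and for large $x$ we have $\varphi(x)=\sqrt{x/\pi}+O(1)$. There is an increasing concave function $\Psi$, of slope $O(1/\min(1,x))$, with*
$$\Psi(x)=x+\Psi(\varphi(x)),\qquad\Psi(x)=\log x+O(x)\ \text{ for }x\le1.$$
*Finally, $\Lambda(d)=\Psi(\varphi(d))=\sqrt{d/\pi}+O(d^{1/4})$.*

The proof is in appendix A.2. The next lemma shows that the collapse is caused by the rule and not by the graph.

**Lemma 2** *The least number of deletions that balances the graph has expectation $O(n\sqrt d)$.*

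**Proof:** By linear programming duality and total unimodularity, a largest balanced subgraph has $\min_{y\in\mathbb Z^n}\sum_{(u,v)}(1-y_v+y_u)_+$ edges. So the least number of deletions is
$$\max_y\sum_{(u,v)}\min(1,y_v-y_u)\le\max_y\sum_{(u,v)}\operatorname{sign}(y_v-y_u).$$
Given the undirected graph, the orientations are independent fair signs. For a fixed reference orientation, the edge sets $\{(u,v):y_v>y_u\}$ are cut out by homogeneous halfspaces in $\mathbb R^n$, so they have VC dimension at most $n$. Apply (P4) to them and to their reversals. ∎

## 2 The analysis of InterBal

We state four lemmas and derive theorem 1 from them. Their proofs follow in sections 2.1 to 2.3. Expectations are conditional on the state at the start of the round.

The first two lemmas describe the two steps of a round. For $j\ge1$ put
$$R_j(K,G)=\prod_{i=1}^j\frac{G+i}{K+i}.$$

**Lemma 3** *$E\,R_j(k,G')=R_j(K,G)$ and $E[(G'-k)/G']=H/G$.*

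**Lemma 4** *We have*
$$k^2t_2-k^3t_3\le E[C\mid J,I]\le k^2t_2,\qquad E\Big[\tbinom Cl\Bigm|J,I\Big]\le\frac{(k)_l^2\,(e^2t_2)^l}{l!}.\tag2$$
*Let $g_j=E[R_j(K',G')/R_j(k,G')\mid J,I]$. If $kt_2\le1/20$ and $j$ is fixed, then*
$$\log g_j=jkt_2+O(k^2t_2^2+k^2t_3).$$

Put $\varepsilon=d^{-30}$ and $\gamma=d^{-20}$. The *early rounds* are those that start with $K\ge\varepsilon n$. We number the states from the end of these rounds, starting at 0.

**Lemma 5** *Whp there are $n^{o(1)}$ early rounds, and state 0 satisfies*

- (E1) $K_0=\Theta(\varepsilon n)$ *and* $G_0=(1-o(1))dn$;
- (E2) $t_{2,0}=\theta+o(1/(dn))$;
- (E3) $(G_0/K_0)\,e^{\theta G_0/2}=(1+o(1))V$;
- (E4) $\sum_v(1+1/d)^{2h_v}\le n\sqrt d$.

From now on we condition on such a state 0. Put $u_r=G_r/G_0$ and $S_r=\sum_{i<r}k_it_{2,i}$.

**Lemma 6** *There is a $\delta=o(1)$ such that whp every state $r\ge0$ is regular, meaning that*

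- (R1) $G_r>0$ *and* $K_r\le\gamma G_r$;
- (R2) $Q_{2,r}+Q_{3,r}\le d^7G_r\sqrt{u_r}$;
- (R3) $|S_r-\theta(G_0-G_r)/2|\le\delta$.

*Moreover, whp $t_{2,r}=(1+o(1))/n$ uniformly over the states with $K_r\ge1$ and $G_r\ge n$.*

Since $K_r\le G_r-G_{r+1}$, comparison with an integral gives
$$\sum_r\frac{K_r}{G_r}\,u_r^\beta\le\frac1\beta\qquad(0<\beta\le1).\tag3$$

**Proof of theorem 1:** Let $\tau$ be the first $r$ at which $K_r=0$ or the state is not regular. Before $\tau$, (R1) and (R2) give $kt_2=O(\gamma d^7)$ and
$$k^2t_2^2+k^2t_3=O(\gamma d^{14})\,\frac KG\sqrt u .$$
By (3) these error terms have sum $o(1)$. The last round changes $S$ and $\theta G$ by $o(1)$, so (R3) holds at $\tau$ with $\delta+o(1)$ in place of $\delta$. Lemma 4 now gives, with a deterministic error bound,
$$\prod_{r<\tau}g_{j,r}=\exp\big(j\theta(G_0-G_\tau)/2+o(1)\big).$$

By lemma 3 and the definition of $g_j$, the process $R_j(K_r,G_r)/\prod_{i<r}g_{j,i}$ is a martingale. As $\tau\le m$, optional stopping together with (E1) and (E3) gives
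$$EU_j=1+o(1),\qquad\text{where }U_j=R_j(K_\tau,G_\tau)\,e^{j\theta G_\tau/2}/V^j.\tag4$$
We have $R_1^j/j!\le R_j\le R_1^j$, so $U_j^2\le(2j)!\,U_{2j}$. Thus $U_j$ has bounded second moment. By Cauchy–Schwarz, (4) still holds when we restrict to the whp event that all states are regular.

On that event $K_\tau=0$ and $G_\tau=M$. The last round started with $G\ge1/\gamma$, so $M\ge(1-2\gamma)/\gamma\to\infty$. Hence $R_j(0,M)=(1+o(1))M^j/j!$. The $j$-th moment of $Me^{\theta M/2}/V$, restricted to this event, therefore tends to $j!$. These moments determine the exponential law. ∎

**Proof of corollary 1:** If $d\le2\log n$ then $V=o(n)$, so $\theta M\to0$ in probability. In general $\theta M/2=\log V-\log M+O_P(1)$. If $d\ge(2+\eta)\log n$, then inserting $M\le dn$ shows that $M=\Theta(dn)$ whp. Now substitute $\log M=\log(dn)+O_P(1)$ and $\theta M=M/n+O(1)$. ∎

### 2.1 One round

**Proof of lemma 3:** Follow an edge to its head, pass through the slot to its tail, and continue. This splits the graph into some closed trails and $K$ open trails, each running from a free tail to a free head. Let $N$ be the number of edges on closed trails.

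Explore the open trails one after another. The heads are met in uniformly random order, and the exploration ends at the last free head. So
$$P(N\ge x)=\binom{G-x}K\Big/\binom GK .$$
Taking $x=1$ gives $P(N\ge1)=H/G$. Summing against $\binom{x+j-1}{j-1}$ over $x\ge0$ gives
$$E\binom{N+j}j=\binom{G+j}{K+j}\Big/\binom GK=R_j(K,G).$$

Step 1 only shortens or removes open trails, so it leaves $N$ unchanged. After it the pairing is uniform, with parameters $(k,G')$. Both identities follow by conditioning on the outcome of step 1. ∎

**Proof of lemma 4:** Given $J$ and $I$, the sets $A\setminus B$ and $B\setminus A$ are uniform disjoint sets of $k$ slots. If they have $x_v$ and $y_v$ slots at $v$, then $C=\sum_v\min(x_v,y_v)$. For nonnegative integers,
$$xy-x\tbinom y2-y\tbinom x2\le\min(x,y)\le xy .$$
Taking expectations gives the first part of (2).

Any $l$ new slots determine a matching of size $l$ between the two sets, in which every pair shares a vertex. There are $(k)_l^2/l!$ matchings of size $l$. Each has this property with probability at most $Q_2^l/(H)_{2l}$, which is at most $(e^2t_2)^l$ because $(H)_{2l}\ge(H/e)^{2l}$. This gives the second part.

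Next use $1/\binom{K+j}j=j\int_0^1z^{j-1}(1-z)^K\,dz$ and expand $(1-z)^{-C}=(1+\frac z{1-z})^C$. We get
$$\frac{R_j(k-C,G')}{R_j(k,G')}=\sum_{l=0}^C\binom Cl\frac{(j+l-1)_l}{(k)_l}.$$
By (2), the terms $l=0,1$ have total expectation $1+jkt_2+O(k^2t_3)$. The term $l\ge2$ has expectation at most $\binom{j+l-1}l(e^2kt_2)^l$, and these sum to $O(k^2t_2^2)$. Since $1\le g_j\le1+O(kt_2)$, we may take logarithms. ∎

### 2.2 The early rounds

Write $x=K/n$, $\bar h=H/n$ and $\sigma^2=\frac1n\sum_v(h_v-\bar h)^2$. Call a state *typical* if
$$\varepsilon\le x\le\sqrt d,\qquad d/2\le\bar h\le d,\qquad\sigma^2\le d,\qquad\max_vh_v\le10(d+\log n).$$

**Lemma 7** *From a typical state, with probability $1-\exp(-n^{\Omega(1)})$,*
$$J=K^2/G+O(n^{2/3}),\qquad x'=\varphi(x)+O\big(d^{-1/4}\min(1,x^2)\big),\qquad\sigma'^2=\sigma^2+O(x).$$

**Proof:** The estimate for $J$ follows from (P3). Fix such a $J$, so that $\ell=L/n=x-O(x^2/d)$. Exchanging one element of $A$ or $B$ changes $K'$ by at most 1 and $n\sigma'^2$ by $n^{o(1)}$. By (P3), $x'$ and $\sigma'^2$ lie within $n^{-1/3}$ of their means. This is smaller than the stated errors, so it remains to find the means.

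The variables $X_v,Y_v$ are independent and hypergeometric, with mean $\mu_v=\ell h_v/\bar h$. Also
$$\mu_v-\operatorname{Var}X_v\le\mu_v(h_v+L)/H=O(\mu_vx/d).$$
By (P1),
$$E(X_v-Y_v)_+=\varphi(\mu_v)+O\big((x/d)\min(\mu_v,\sqrt{\mu_v})\big).$$
The average of these errors over $v$ is $O(\min(x^2,x^{3/2})/d)$, which is within the stated bound.

The average of $\mu_v-x$ is $O(x^2/d)$, and so is the average of $(\mu_v-x)^2$. For $x\le1$, Taylor's theorem shows that the average of $\varphi(\mu_v)$ is $\varphi(x)+O(x^2/d)$. For $x\ge1$, concavity gives $|\varphi(\mu)-\varphi(x)|\le|\mu-x|\varphi(x)/x$. The error is then $O(\varphi(x)/\sqrt d)=O(d^{-1/4})$. With (1) this proves the estimate for $x'$.

Put $\xi_v=\max(X_v,Y_v)$. With variance and covariance taken over a uniform vertex,
$$\sigma'^2=\sigma^2-2\operatorname{cov}(h,\xi)+\operatorname{var}(\xi).$$
The mean of $\xi_v$ is a $(2L/H)$-Lipschitz function of $h_v$. Hence $|E\operatorname{cov}(h,\xi)|\le2L\sigma^2/H=O(x)$. Since $(\xi_v-\ell)^2\le(X_v-\ell)^2+(Y_v-\ell)^2$, we also have $E\operatorname{var}(\xi)\le2(\ell+\ell^2\sigma^2/\bar h^2)=O(x)$. ∎

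**Proof of lemma 5:** Initially the in-degrees and the out-degrees are independent multinomial vectors. By (P1) and (P3), whp $x=\varphi(d)+o(1)$.

The four degrees of two fixed vertices, centred and divided by $\sqrt d$, converge with all moments to independent standard normals. The minimum of two such normals has variance $1-1/\pi$. By Chebyshev's inequality, whp $\sigma^2=(1-1/\pi+o(1))d$. Whp the maximum degree is at most $10(d+\log n)$, so the initial state is typical.

Apply lemma 7 for as long as the states are typical. If $x\ge1$, then $x'\le\frac34\sqrt x$. If $x\le1$, then $x-x'=\Theta(x^2)$. In both cases $x'=\Omega(\min(1,x))$. It follows that there are $O(\log\log d+1/\varepsilon)$ such rounds, and that
$$\sum x=O(\sqrt d),\qquad\sum\min(1,x)=O(\log d),\qquad\sum_{\text{after the first round}}x^2=O(\sqrt d).$$
So $\bar h$ and $\sigma^2$ change by only $O(\sqrt d)$ in total, and whp the states stay typical until $x<\varepsilon$. This gives (E1). It also gives (E2), because
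$$t_2=\frac1n\Big(1+\frac{\sigma^2-\bar h}{\bar h^2}\Big)\big(1+O(1/H)\big).$$

By (1) and lemmas 1 and 7, one round changes $G/(2n)-\Psi(x)$ by
$$\frac J{2n}+\Psi(\varphi(x))-\Psi(x')=\frac J{2n}+O\big(d^{-1/4}\min(1,x)\big).$$
The error terms sum to $o(1)$. The first round has $J/n=1/\pi+o(1)$, and all the others together contribute $o(1)$. Therefore
$$\frac{G_0}{2n}-\log\frac{K_0}n=\frac d2-\Lambda(d)+\frac1{2\pi}+o(1).$$
Since $\theta G_0/2=G_0/(2n)-1/(2\pi)+o(1)$, this is (E3).

Finally, $h_v$ is at most the initial in-degree $D_v$, and $E(1+1/d)^{2D_v}\le e^3$. Markov's inequality gives (E4). ∎

### 2.3 Dependency in the late rounds

If slots were only broken, the survivors would be a uniform sample and $t_2$ would be a martingale. But new slots are created, and they favour vertices of large degree. We show that this dependency is harmless.

**Proof of lemma 6:** Call the slots of state 0 *original*, and let $w_r$ be the number of them still unbroken in state $r$.

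*Proof of (R1).* Given $J$ and $I$, each slot stays unbroken with probability $(G'-k)/H$. By lemma 3, $1-w_r/G_r$ is therefore a nonnegative martingale. It starts at $K_0/G_0=O(d^{-31})$. By Doob's inequality, whp
$$G_r-w_r\le\gamma G_r\ \text{ and }\ G_r>0\qquad\text{for all }r.\tag5$$
This implies (R1), because $K_r\le G_r-w_r$.

*Proof of (R2).* Let $p=|A\cup B|/H$. Define $a_0=1/d$ and $a'=a/(1-p/2)$. A new slot uses up two broken slots at its vertex. So $h'_v$ is at most the number of unbroken slots at $v$ plus half the number of broken ones. By (P2),
$$E[(1+a')^{2h_v'}\mid J,I]\le\big((1-p)(1+a')^2+p(1+a')\big)^{h_v}\le(1+a)^{2h_v}.$$
Thus $\sum_v(1+a)^{2h_v}$ is a supermartingale. By (E4), whp it never exceeds $dn$.

Under (5) we have $p\le3\gamma$, so $1-p/2\le(1-p)^{2/5}$. Also $H'\ge(1-p)H$. Hence $a_r\ge(2u_r)^{-2/5}/d$. From $(1+a)^{2h}\ge\binom hja^{2j}$ we obtain
$$Q_j=O\big(d^{2j}\,G\,u^{4j/5-1}\big)\qquad(j=2,3),$$
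which gives (R2).

*Proof of (R3).* List the original slots in the order in which they break. Order simultaneous breaks, and the final survivors, at random. In each round the broken original slots are a uniform subset of the remaining ones, given their number and the past. So the list is a uniform permutation.

Let $\vartheta(w)$ be the proportion of pairs, among the last $w$ slots of the list, that share a vertex. As $w$ decreases to 2, this is a martingale starting at $t_{2,0}$. Count pairs of pairs according to whether they have 0, 1 or 2 slots in common. This gives
$$\operatorname{Var}\vartheta(w)=O\Big(\frac{t_{2,0}^2}{H_0}+\frac{t_{3,0}}w+\frac{t_{2,0}}{w^2}\Big)\le\frac{n^{-1+o(1)}}{w^2},$$
where we used (E2), the bound on $Q_3$ at $r=0$, and $w\le dn$. Apply Doob's $L^2$ inequality on each of the $O(\log n)$ dyadic ranges of $w$. Whp,
$$|\vartheta(w)-t_{2,0}|\le n^{-1/3}/w\qquad\text{for all }w\ge2 .$$

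Now take a state with $K\ge1$, so that $G\ge1/\gamma$. Suppose $v$ has $\nu_v$ slots that are not original. The pairs involving such slots contribute to $Q_2$ at most
$$2\sum_v\nu_v(h_v-1)\le2\Big(\sum_v\nu_v\Big)^{1/2}(Q_2+Q_3)^{1/2}\le2G\sqrt{\gamma d^7}\,u^{1/4}.$$
Here we used Cauchy–Schwarz, $\nu_v\le h_v$, (5) and (R2). Also $(w_r)_2/(H)_2=1-O(\gamma)$. Together with (E2) this yields
$$|t_{2,r}-\theta|\le o\Big(\frac1{dn}\Big)+O\Big(\frac{n^{-1/3}+d^{-6}u_r^{1/4}}{G_r}\Big).$$
This proves the last claim of the lemma.

Multiply by $k_r\le K_r$ and sum, using (3), $\sum K_r\le dn$ and $\sum K_r/G_r\le\log G_0$. We get $\sum_rk_r|t_{2,r}-\theta|=o(1)$. Finally,
$$0\le(G-G')/2-k=J/2+I\le K-K'.$$
So $\theta\sum_{i<r}k_i$ differs from $\theta(G_0-G_r)/2$ by at most $\theta K_0=o(1)$. This proves (R3). ∎

## 3 Extensions

### 3.1 A source and a terminal

Add a source $s$ with unit edges to $F$ distinct vertices, and a terminal $t$ with unit edges from $F$ other vertices. Here $1\le F\le2d$, and these $2F$ *special* vertices are chosen independently of the graph. This mirrors the initial step of [14], which equalizes the flows at $s$ and $t$.

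The new edges count in the imbalances but are never marked. The run is *stuck* if some vertex must mark more edges than it has available. Otherwise it ends with a flow that saturates the edges of $s$, and this is a maxflow.

**Theorem 2** *If $d-2\Lambda(d)\ge2\log n+10\log d$, then whp InterBal finds a maxflow. If $d-2\Lambda(d)\le2\log n-10\log d$, then whp it gets stuck.*

By lemma 1, the threshold is $d=2\log n+\sqrt{(8/\pi)\log n}+O(\log^{1/4}n)$.

**Proof:** Reserve one tail at each neighbour of $s$ and one head at each neighbour of $t$. Pair the reserved ends into $F$ extra slots, counted in $H$. The other ends are grouped as before, and $G$ counts only the edges of the random graph. Step 1 is unchanged. In step 2, a special vertex first renews its reserved end.

For a neighbour $v$ of $s$, let $y$ be the number of its non-free tails. The neighbours of $t$ are symmetric. Then $y'=y-\max(X_v,Y_v)$, where $X_v,Y_v$ count the non-free heads and tails deleted at $v$. The run is stuck exactly when some $y$ is 0. Whp all special vertices start with in- and out-degrees between $3d/4$ and $2d$, so they carry $O(d^2)$ ends in total.

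*The early rounds.* The special vertices change $x$, $\bar h$ and $\sigma^2$ by $n^{-1+o(1)}$. So the proofs of section 2.2 apply for as long as the run is not stuck. By (P2), $Ee^{X_v+Y_v}\le e^{cx}$ for a constant $c$. Hence $\exp(-y-c\sum x)$ is a supermartingale, the sum being over the past rounds. Since $\sum x=O(\sqrt d)$, a given $y$ drops by $d/4$ with probability at most $e^{-d/4+O(\sqrt d)}$. So whp lemma 5 holds, and every $y$ is at least $d/2$ in state 0.

*The late rounds.* Let $C$, the $Q_j$, the original slots and the supermartingale of (R2) refer to non-special vertices only. In addition to the causes in the definition of $\tau$, stop when the run is stuck, when $G<n/d^3$, or after a *double hit*. This is a round that deletes two or more non-free ends at special vertices.

Without a double hit, no free ends meet at a special vertex, so $K'=k-C$. In the final round we use this formula as the definition of $K'$. Lemmas 3 and 4 then hold as stated. The proof of lemma 6 applies up to the stopping time, because $w_0=H_0-O(d^2)$. Hence (4) also holds for the new stopping time.

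A round has a double hit with probability $O(d^4K^2/G^2)$. Before we stop, $K/G\le\gamma$ and $\sum K/G=O(\log d)$. So whp there is no double hit.

*The first claim.* Here $V\ge nd^6$. Put $G^*=8n\log d$. By (2),
$$K_r\exp\sum_{i<r}(k_it_{2,i}-k_i^2t_{3,i})$$
is a supermartingale. The probability of reaching a regular state with $K\ge1$ and $G\le G^*$ is therefore at most
$$(1+o(1))K_0e^{-\theta(G_0-G^*)/2}=(1+o(1))\,G_0e^{\theta G^*/2}/V=O(1/d).$$

It remains to show that the run is unlikely to get stuck in a round that starts with $G>G^*$. Fix a special vertex. In a round without a double hit, $y$ falls by at most 1; we count a larger fall as 1 too. A fall has probability at most $y\rho$, where $\rho=2K/G$.

Put $q_0=G^*/(2G_0)$ and $q'=q/(1-\rho)$. We have $G'/G=1-\rho+J/G$ and $\sum J\le K_0$. Hence $q_r=(1+o(1))q_0G_0/G_r<1$ during these rounds. Moreover,
$$E(1-q')^{y'}\le(1-q')^y+y\rho q'(1-q')^{y-1}\le(1-q'+\rho q')^y=(1-q)^y .$$
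So $y$ reaches 0 with probability at most $(1-q_0)^{d/2}\le d^{-2}$. There are at most $4d$ special vertices, and the claim follows.

*The second claim.* Here $V\le n/d^4$. By (4) with $j=1$ and Markov's inequality, the run ends balanced with $G\ge n/d^3$ with probability $o(1)$.

Fix a neighbour of $s$. Each of its non-free tails is deleted with probability $K/G$, so $Ey'\le y(1-K/G)$. Under (R1), $G'/G\ge1-2K/G\ge(1-K/G)^3$. Hence $yG^{-1/3}$ is a supermartingale. The probability of reaching $G<n/d^3$ with $y\ge1$ is at most
$$2d\,\big(n/(d^3G_0)\big)^{1/3}=O(d^{-1/3}).$$
So whp the run gets stuck. ∎

### 3.2 The number of rounds

We return to the graph without $s$ and $t$. Above the threshold InterBal loses little, but it is slow.

**Theorem 3** *If $d\ge(2+\eta)\log n$ for a fixed $\eta>0$, then $T/n$ converges in distribution to $\sum_{i\ge1}E_i/i^2$. Here the $E_i$ are independent exponential variables of mean 1, so the limit has mean $\pi^2/6$.*

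**Proof:** The early rounds are negligible. By corollary 1 and lemma 6, whp all later rounds start in a regular state with $G=\Theta(dn)$ and $t_2=(1+o(1))/n$. Stop the run if this fails.

Put $D=K-K'=J+I+C$. The variables $J$, and $I$ given $J$, are hypergeometric with means $O(K^2/G)=o(K^2/n)$. Also $k^3t_3=o(K^2/n)$ by (R1) and (R2). So (2) gives
$$ED=(1+o(1))K^2/n,\qquad E(D)_2=O(K^4/n^2).$$

Fix an integer $z$. While $2^i\le K<2^{i+1}$, the expected decrease per round is $\Omega(4^i/n)$, and the total decrease is less than $2^{i+1}$. Hence the expected number of rounds with $K>z$ is $O(n/z)$.

A round with $D\ge2$ and $K'<z$ has $(D)_2=\Omega(K^2)$, with a constant depending on $z$. It therefore has probability $O(K^2/n^2)=O(ED/n)$. These probabilities sum to $O(K_0/n)=o(1)$. So whp $K$ takes each of the values $z,z-1,\dots,0$.

At the value $i\le z$, each round has $D\ge1$ with conditional probability $(1+o(1))i^2/n$. The holding times, divided by $n$, thus converge jointly to $E_i/i^2$. Now let $z\to\infty$. ∎

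### 3.3 Balancing without deficits

Classical preflow algorithms move only excess, and [14] singles out the use of deficits as its novelty. We can measure what they gain. In the *one-sided rule*, only the vertices with $b_v>0$ mark edges. Its analysis uses deferred decisions, as in Wilson's analysis of stable marriage [16].

**Theorem 4** *If $d=c\log n$ for a fixed $c>1$, then whp the one-sided rule leaves $(1+o(1))\,n(\sqrt d-\sqrt{\log n})^2$ edges.*

**Proof:** Let $D_v$ be the initial in-degree of $v$. A vertex never lowers its in-degree below its current out-degree. So its deficit is always $(\mathit{outdeg}_v-D_v)_+$. A round deletes as many edges as the total deficit, and each deletion lowers that total by at most 1. The run therefore stops exactly at the first deletion after which $\mathit{outdeg}_v\le D_v$ for all $v$.

Tails disappear in a uniformly random order, independent of the $D_v$. Hence at least $j$ edges survive exactly when no vertex $v$ owns more than $D_v$ of the last $j$ tails. These tails lie at independent uniform vertices.

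Let $j=an$ with $a=\alpha\log n$ and $0<\alpha<c$. A given vertex owns more than $D_v$ of them with probability
$$\exp\big(-(\sqrt d-\sqrt a)^2+o(\log n)\big).$$
The upper bound is Chernoff's. For the lower bound, take $D_v=\lfloor\sqrt{ad}\rfloor$, give $v$ one tail more than that, and use Stirling's formula.

These events are pairwise negatively correlated [6]. By the first and second moment methods, whp none occurs if $\sqrt c-\sqrt\alpha>1$, and whp one occurs if $\sqrt c-\sqrt\alpha<1$. ∎

Compare $(\sqrt c-1)^2$ with the value $(c-2)_+$ from corollary 1. Moving the deficits helps when $c>9/4$ and does harm when $1<c<9/4$.

## 4 Conclusion

On a random unit-capacity multigraph with $d\to\infty$ and $d=n^{o(1)}$, InterBal alone finds a maxflow above $d\sim2\log n$ and fails below. Above the transition it needs order $n$ rounds to balance the graph. The path searches in [14] thus serve two purposes: they save time, and in sparse graphs they prevent a collapse.

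Our proofs rely on the uniform pairing of ends. They do not cover simple random digraphs, larger capacities or fixed expanders. We expect the same threshold for the first of these, but have not proved it.

## A Probability theory

### A.1 Standard facts

**(P1)** A binomial or hypergeometric variable $X$ is distributed as a sum of independent Bernoulli variables; for the hypergeometric case see [15]. Such a sum, of mean $\mu$, can be coupled with a Poisson variable $P$ of mean $\mu$ so that $E|X-P|=O(\min(1,\mu^{-1/2})(\mu-\operatorname{Var}X))$ [1, 2].

**(P2)** Suppose a uniform subset contains a fraction $p$ of a ground set, and $X$ counts its elements among $h$ given ones. Then $Ez^X\le(1-p+pz)^h$ for all $z>0$ [9].

**(P3)** Suppose a function of $L$ uniform draws, with or without replacement, changes by at most $c$ when one draw is exchanged. By Azuma's inequality, it deviates from its mean by $\lambda$ with probability at most $2\exp(-\Omega(\lambda^2/(Lc^2)))$.

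**(P4)** Give independent fair signs to $m$ elements, and take a family of subsets of VC dimension at most $n$. The largest absolute signed sum over a member of the family has expectation $O(\sqrt{mn})$. This is Dudley's bound; see [3, chapter 13].

### A.2 The function φ

**Proof of lemma 1:** We have $\varphi(0)=0$ and
$$\varphi'(x)=P(P=P')=\frac1{2\pi}\int_{-\pi}^\pi e^{-2x(1-\cos t)}\,dt .$$
So $\varphi'$ is positive and strictly decreasing, with $|\varphi'|\le1$ and $|\varphi''|\le2$. It equals $1-2x+O(x^2)$ near 0 and $(4\pi x)^{-1/2}+O(x^{-3/2})$ near infinity. Also $\varphi(x)=\frac12E|P-P'|\le\sqrt{x/2}$. This proves the claims on $\varphi$.

The iterates $\varphi^r(x)$ decrease to 0. Since $1/\varphi(y)-1/y\to1$ as $y\to0$, we have $\varphi^r(x)\sim1/r$.

The functions $\Psi_r(x)=\sum_{i<r}\varphi^i(x)+\log\varphi^r(x)$ are increasing and concave. If $y=\varphi^r(x)\le1$, then
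$$\Psi_{r+1}(x)-\Psi_r(x)=y+\log(\varphi(y)/y)=O(y^2)=O(y-\varphi(y)).$$
These bounds telescope. So $\Psi_r$ converges to an increasing concave function $\Psi$, with $\Psi(x)=\log x+O(x)$ for $x\le1$. The functional equation and $\Lambda(d)=\Psi(\varphi(d))$ follow from the definition.

By concavity, the slope at $x\le1$ is at most $2(\Psi(x)-\Psi(x/2))/x=O(1/x)$, and it is $O(1)$ for $x\ge1$. Hence $\Lambda(d)=\varphi(d)+\Psi(\varphi^2(d))=\sqrt{d/\pi}+O(d^{1/4})$. ∎
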